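\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Mr}{M_{\mathrm{rand}}}
\newcommand{\Mf}{M_{\mathrm{fin}}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{No Simple Dimension Characterizes\\ Mistake-Bounded Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Peale, and Reingold asked whether the optimal number of mistakes in language generation is governed by an analogue of the Littlestone dimension. The known exact characterization is stated in terms of complete strategies for the adversary. We show that no simple parameter can replace it, even approximately. For countable classes, no Borel condition separates the classes that can be generated with one mistake from those on which every randomized generator makes unboundedly many. For explicitly given finite classes and every constant $k\ge2$, distinguishing one mistake from $k$ mistakes is hard for every level of the polynomial hierarchy. Distinguishing one mistake from $(1-\varepsilon)\log_2|\calL|$ mistakes is NP-hard, although $\log_2|\calL|$ mistakes always suffice. On the positive side, we prove that the mistake bound of a class of Littlestone dimension $d$ is determined by its finite subclasses up to an additive $d$, which is tight.
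\end{abstract}

\section{Introduction}

A language model is judged in large part by how often it produces something invalid. Kleinberg and Mullainathan~\cite{KM} proposed a minimal setting in which to study this. An adversary lists elements of an unknown language from a known class $\calL$. A generator tries to name elements of that language which have not been listed, and is never told whether it was right. Kleinberg, Peale, and Reingold~\cite{KPR} proposed counting the invalid outputs, and showed that $\log_2|\calL|$ mistakes suffice for a finite class. Their first open question asks for a combinatorial dimension that captures the optimal bound $M(\calL)$, as the Littlestone dimension does in online classification~\cite{Lit}.

Li, Raman, and Tewari~\cite{LRT26} gave an exact answer of one kind: $M(\calL)$ is the supremum of the $k$ for which there is a well-founded \emph{$k$-mistake-forcing tree}. Such a tree is a complete strategy for the adversary. It has a reply to every output in every round, and its depth is not bounded in terms of $k$. Littlestone's theorem gives much more. In classification, $k$ mistakes can be forced exactly when the class contains a certain pattern on $2^k$ hypotheses and at most $2^k-1$ points, and the pattern can be checked by inspection. The next example shows that the familiar parameters do not play this role for generation.

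\begin{example}[Same dimensions, different mistake bounds]\label{ex:count}
Let the universe consist of $a\ge 2$ special points and $b\ge2$ disjoint infinite blocks. The class has $ab$ languages, each obtained by deleting one special point and one block. Its Littlestone dimension is $2$ and its closure dimension is $a-1$, whatever the value of $b$.

If $b=a$, one mistake suffices. The generator tries a new block in each round. By round $a$ the adversary has revealed an element of some block, and that block is safe from then on. If $b=2$, then $(1-o(1))\log_2 a$ mistakes are necessary (Lemma~\ref{lem:count}).
\end{example}

One could hope that a better parameter would account for such examples. This leads to two questions.

\begin{quote}
\textbf{Q1.} \textit{Is there a parameter, defined through finite configurations of elements and languages, that determines whether a countable class has a finite mistake bound?}\\[5pt]
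\textbf{Q2.} \textit{For finite classes, is there a parameter with checkable witnesses that agrees with the mistake bound up to some function, however fast-growing?}
\end{quote}

\subsection{Our Contributions}

The answer to Q1 is no. Under standard complexity assumptions, so is the answer to Q2.

\begin{enumerate}
\item \textbf{No Dimension for Countable Classes:} No Borel property separates the classes with a deterministic one-mistake generator from those with no randomized mistake bound at all (Theorem~\ref{thm:borel}). Nor can unboundedness be characterized by the existence of an infinite shattered structure. The forcing trees of~\cite{LRT26} must have arbitrarily large countable rank, even to force two mistakes. These statements are unconditional.

\item \textbf{No Dimension for Finite Classes:} Given the full membership table of a finite class, distinguishing $M(\calL)\le1$ from $M(\calL)\ge k$ is hard for every level of the polynomial hierarchy, for each fixed $k\ge 2$ (Theorem~\ref{thm:ph}). Unless the hierarchy collapses, this excludes dimensions with witnesses of bounded size, with witnesses of polynomial size, and with any bounded number of alternating quantifiers over such witnesses.

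\item \textbf{The Cardinality Bound Cannot Be Efficiently Improved:} It is NP-hard to distinguish one mistake from $(1-\varepsilon)\log_2|\calL|$ mistakes (Theorem~\ref{thm:np}). A logarithmic gap also holds for randomized generators.

\item \textbf{Finite Subclasses Suffice for Littlestone Classes:} The mistake bound of a class exceeds the supremum over its finite subclasses by at most its Littlestone dimension (Theorem~\ref{thm:compact}). So the phenomenon in item 1 requires infinite Littlestone dimension.
\end{enumerate}

\section{Related Work}

The closest work is that of Li, Raman, and Tewari~\cite{LRT26}. Besides the characterization above, they express the optimal bound $\mathrm{MF}_T$ for a known horizon $T$ through trees of depth $T$, and prove $\mathrm{MF}_T=O(d\log(1+T/d))$ for Littlestone dimension $d$. They also exhibit a countable class with $\mathrm{MF}_T=1$ for all $T$ and no finite mistake bound. That example rules out the particular parameter $\sup_T\mathrm{MF}_T$. Theorem~\ref{thm:borel} rules out all Borel parameters, also for randomized generators, and Theorem~\ref{thm:compact} shows that their gap never exceeds the Littlestone dimension. Pour, Mansouri, and Ben-David~\cite{PMB} earlier gave a strategy-tree characterization for learning from correct demonstrations~\cite{Joshi} with finitely many labels. For other criteria, the closure dimension characterizes uniform generation~\cite{LRT24}, and a finite-witness condition characterizes generation in the limit~\cite{LHJG}.

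Jimenez, Kozachinskiy, and Opazo~\cite{JKO} and Li et al.~\cite{LHSJG} show that \emph{producing} valid outputs can be hard when languages are given succinctly or by an oracle. Our classes are given explicitly, and what is hard is the value of the game. By contrast, the Littlestone dimension of an explicit class can be computed in quasi-polynomial time (see~\cite{MR}).

Dimensions have been ruled out for other learning problems in~\cite{BHMSY,LB,BPDS}, under a ``finite character'' requirement or a variant of it. We instead restrict only the logical complexity of the definition.

\section{Dimensions for Mistake-Bounded Generation}

We use the model of~\cite{KPR}. The universe $\calX$ is countably infinite, a language is an infinite subset of $\calX$, and a \emph{stream} for a language $L$ is a sequence $x_1,x_2,\dots$ of distinct elements of $L$. In round $t$ the generator sees $x_{1:t-1}$ and outputs a \emph{guess} $\hat x_t\notin x_{1:t-1}$. Then $x_t$ is revealed. The guess is a mistake if $\hat x_t\notin L$.

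\begin{definition}[Optimal Mistake Bounds]
$M(\calL)$ is the least $k$ such that some deterministic generator makes at most $k$ mistakes on every stream for every $L\in\calL$, or $\infty$ if there is none. $\Mr(\calL)$ is the corresponding infimum for the expected number of mistakes of a randomized generator, with $L$ and the stream fixed in advance. Clearly $\Mr\le M$.
\end{definition}

\begin{remark}\label{rem:safe}
Two observations are used throughout. First, every finite sequence of distinct elements of $L$ extends to a stream for $L$. So a generator's bound applies, at every moment, to every language containing the examples so far.

Second, our universes contain infinite \emph{blocks}, which every language either contains or omits entirely. A block is \emph{safe} if every language containing the examples so far contains it. In particular, a block is safe once one of its elements is revealed. The generators in our reductions switch to a safe block as soon as there is one, and make no further mistakes.
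\end{remark}

\subsection{What counts as a dimension}

We ask very little of a dimension quantitatively.

\begin{definition}[Tracking]
A parameter $d$ with values in $[0,\infty]$ \emph{tracks} $M$ on a family of classes if, on every subfamily, $d$ is bounded exactly when $M$ is bounded. The same definition applies to $\Mr$.
\end{definition}

Since $M$ tracks itself, the issue is how simply $d$ can be defined.

\paragraph{Countable classes.} A class $\{L_1,L_2,\dots\}$ is given by its membership matrix, a point of $\{0,1\}^{\N\times\calX}$. A parameter is \emph{Borel} if it is a Borel function of this matrix. This covers every definition that quantifies only over elements, languages, finite sets, finite trees and rational weights, and it is preserved by countable suprema and limits. Cardinality, the VC, Littlestone and closure dimensions, and each $\mathrm{MF}_T$ are Borel. A property is \emph{analytic} if it asserts the existence of a countable object that satisfies a Borel condition. Having an infinite Littlestone tree is an example.

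\paragraph{Finite classes.} A finite class is given by a \emph{table}. This is a $0/1$ matrix with a row for each language, in which each column is marked as either a single element or a block. For a parameter $d$ and a fixed integer $t$, the \emph{threshold problem} asks whether a given table has $d(\calL)\le t$. For the VC, Littlestone and closure dimensions, every threshold problem is in P. If $d$ is the largest size of a ``shattered'' structure that has polynomial length and can be checked in polynomial time, then every threshold problem is in coNP.

\section{No Dimension for Countable Classes}\label{sec:countable}

A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking prefixes. An \emph{antichain} is a set of sequences none of which is a proper prefix of another. We use the classical fact that the set of trees with an infinite branch is complete analytic, so that its complement is not analytic~\cite[Theorem 27.1]{Kechris}.

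\begin{thm}\label{thm:borel}
There is a continuous map $\tau\mapsto\calL_\tau$ from trees to countable classes such that:
\begin{enumerate}
\item If $\tau$ has an infinite branch, then $M(\calL_\tau)\le1$.
\item If $\tau$ has no infinite branch, then $\Mr(\calL_\tau)=\infty$.
\end{enumerate}
Hence no analytic property holds for all classes with $\Mr=\infty$ and fails for all classes with $M\le1$. In particular, no Borel parameter tracks $M$ or $\Mr$ on countable classes.
\end{thm}

In our class the generator's useful guesses are nodes of $\tau$. Each example makes one more level of $\tau$ available, and the target may omit any finite antichain. A branch meets an antichain at most once. The next lemma shows that spreading probability over many nodes is no substitute for a branch.

\begin{lem}\label{lem:branch}
Let $\nu:\tau\to[0,\infty)$ give total weight at most $K<\infty$ to every antichain. If the weight of level $n$ does not tend to $0$ as $n\to\infty$, then $\tau$ has an infinite branch.
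\end{lem}

\begin{proof}
Let $\nu_n(u)$ be the total weight of the nodes of length $n$ that extend $u$. Call $u$ \emph{persistent} if $\nu_n(u)\not\to0$. The root is persistent, so it suffices to show that a persistent node $u$ has a persistent child.

Choosing one level in the subtree of each child $v$ of $u$ gives an antichain. Hence $\sum_v\sup_n\nu_n(v)\le K$. For $n>|u|$ we have $\nu_n(u)=\sum_v\nu_n(v)$. If no child were persistent, dominated convergence would give $\nu_n(u)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
The universe consists of infinitely many single elements called \emph{tokens}, a block $B_u$ for every finite sequence $u$, and a block $P_i$ for every $i\in\N$. For each finite set $S$ of tokens, finite antichain $F$, and $i\in\N$, the class $\calL_\tau$ has the language
\[
L_{S,F,i}=S\cup P_i\cup\bigcup\{B_u: u\in\tau,\ |u|\le|S|,\ u\notin F\}.
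\]
The index set does not depend on $\tau$, and each entry of the membership matrix depends on at most one bit of $\tau$. So the map is continuous.

\paragraph{A branch gives a generator.} Let $u_0,u_1,\dots$ be a branch, with $|u_t|=t$. After seeing $t$ tokens and nothing else, the generator guesses from $B_{u_t}$. The target has $|S|\ge t$, so this is a mistake only if $u_t\in F$, which holds for at most one $t$. Any example other than a token gives a safe block.

\paragraph{A generator gives a branch.} Suppose a randomized generator has expected mistake bound $K<\infty$. We choose tokens $x_1,x_2,\dots$ inductively. Let $p_t$ be the distribution of the guess after $x_{1:t-1}$, and let $\mu_t=p_1+\dots+p_t$, a measure of total mass $t$. Choose a new token $x_t$ with $\mu_t(\{x_t\})\le2^{-t}$.

Fix $n$ and put $S=\{x_1,\dots,x_n\}$. By Remark~\ref{rem:safe},
\begin{equation}\label{eq:mass}
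\mu_n(\calX\setminus L_{S,F,i})\le K\qquad\text{for all $F$ and $i$.}
\end{equation}
For $u\in\tau$ define $\nu(u)=\lim_n\mu_n(B_u)$. By~\eqref{eq:mass}, every finite antichain has weight at most $K$, and therefore so does every antichain.

A token cannot be guessed after it is revealed, so $\mu_n(S)\le1$. The blocks $P_i$ are disjoint, so $\inf_i\mu_n(P_i)=0$. Taking $F=\emptyset$ in~\eqref{eq:mass} gives
\[
\sum_{u\in\tau,\,|u|\le n}\nu(u)\ \ge\ n-K-1 .
\]
This holds for all $n$, so the level weights do not tend to $0$. Lemma~\ref{lem:branch} gives an infinite branch.

\paragraph{The consequences.} The preimage of an analytic property as in the statement would be analytic, and would equal the set of trees with no infinite branch. This is impossible. If a Borel parameter $d$ tracked $M$ or $\Mr$, then ``$d=\infty$'' would be such a property.
\end{proof}

The properties $M<\infty$ and $\Mr<\infty$ are themselves analytic, since each asserts the existence of a generator satisfying countably many Borel constraints. So both are complete analytic.

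The theorem also limits any simplification of the forcing trees of~\cite{LRT26}. Say that a finite play has \emph{rank $0$} if some language contains its examples and makes at least two of its guesses mistakes. Say that it has \emph{rank at most $\alpha$} if it has rank $0$, or if every next guess has a reply leading to rank at most $\beta$ for some ordinal $\beta<\alpha$.

\begin{cor}
For every countable ordinal $\alpha$ there is a countable class with $\Mr=\infty$ in which the empty play does not have rank at most $\alpha$.
\end{cor}

\begin{proof}
By induction on $\alpha$, the classes in which a given play has rank at most $\alpha$ form a Borel set. For the empty play this set contains no class with $M\le1$. By Theorem~\ref{thm:borel} it misses some class with $\Mr=\infty$.
\end{proof}

\section{No Dimension for Finite Classes}\label{sec:finite}

Theorem~\ref{thm:borel} relies on an unbounded horizon. For a finite class the game effectively ends after finitely many rounds, so one might still expect a dimension there. Our second result shows otherwise.

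Let $\mathrm{QSAT}_{2r}$ be the problem of deciding, for a circuit $C$ on strings $a_i,b_i\in\{0,1\}^\ell$, whether
\[
\forall a_1\exists b_1\cdots\forall a_r\exists b_r:\ C(a_1,b_1,\dots,a_r,b_r)=1 .
\]
This problem is complete for the level $\Pi^p_{2r}$ of the polynomial hierarchy.

\begin{thm}\label{thm:ph}
For all $k\ge2$ and $r\ge1$, there is a polynomial-time map from instances of $\mathrm{QSAT}_{2r}$ to tables such that true instances give $M(\calL)\le1$ and false instances give $M(\calL)\ge k$.
\end{thm}

\begin{cor}\label{cor:ph}
Suppose $d$ tracks $M$ on finite classes, and each threshold problem of $d$ lies in some level of the polynomial hierarchy. Then the hierarchy collapses.
\end{cor}

\begin{proof}
Choose $t$ such that $M\le1$ implies $d\le t$. Then choose $k\ge2$ such that $d\le t$ implies $M<k$. By Theorem~\ref{thm:ph}, every $\mathrm{QSAT}_{2r}$ reduces to the single problem ``$d\le t$''.
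\end{proof}

The reduction lets the adversary play $\forall$ through its examples and the generator play $\exists$ through its guesses. There are three obstacles.
\begin{itemize}
\item The adversary can reveal its examples in any order and skip any of them. We arrange that every example makes a new guess available, and that many examples from one stage nearly determine all of the adversary's moves up to that stage.
\item A generator that is allowed $k-1$ mistakes can repeat old guesses. We make each stage much longer than all earlier ones.
\item Such a generator can also contradict its earlier moves. We use many more stages than the formula has quantifiers, and find enough mutually consistent stages by a Ramsey argument.
\end{itemize}
Representing proof checks by mutually conflicting partial assignments is the idea of~\cite{FGLSS}. Encoding the moves of a game so that they can be checked locally goes back to~\cite{CFLS}.

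\subsection{Ingredients}

We use three standard tools.

\begin{description}
\item[Codes~\cite{Justesen}.] There is a constant $\beta\in(0,1)$ such that, for every $p$, there are maps $\Enc:\{0,1\}^p\to\{0,1\}^n$ and $\Dec:\{0,1\}^n\to\{0,1\}^p$, computable in time $\mathrm{poly}(p)$, with $\Dec(w)=z$ whenever $w$ is within Hamming distance $\beta n$ of $\Enc(z)$.

\item[PCPs of proximity~\cite{BGHSV}.] For every constant $\eta>0$, a circuit $D$ can be converted in polynomial time into a nonempty list of constraints, each on $O(1)$ Boolean variables, over the inputs of $D$ and auxiliary variables. Every accepted input extends to an assignment satisfying all the constraints. If an assignment satisfies more than half of them, its input part is within relative distance $\eta$ of an accepted input.

\item[Expander walks~\cite{AKS}.] For constants $\gamma,c>0$, given a finite set $\Omega$ and $V\ge2$, one can compute in time $\mathrm{poly}(|\Omega|,V)$ a list of tuples in $\Omega^m$, with $1\le m=O(\log V)$, such that every subset of $\Omega$ of density at least $\gamma$ is avoided by less than a $V^{-c}$ fraction of the tuples.
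\end{description}

We also need two facts about finite families of partial assignments to $V\ge2$ Boolean variables, with repetitions allowed. Two members \emph{conflict} if they disagree on a variable. A family is \emph{$k$-free} if no $k$ members pairwise conflict. It is \emph{consistent} if it is $2$-free, in which case one total assignment extends all its members. The proofs are in Appendix~\ref{app:ramsey}.

\begin{lem}\label{lem:partition}
For $k\ge2$, a $k$-free family is a union of at most $(V+1)^{k-2}$ consistent families.
\end{lem}

\begin{lem}\label{lem:ramsey}
For all $k\ge2$ and $h\ge1$ there are $s$ and $c_0$, independent of $V$, with the following property. Let $W_1,\dots,W_s$ be nonempty consistent families whose union is $k$-free. Then there are a set $J\subseteq[s]$ of size $h$ and subfamilies $W'_j\subseteq W_j$ for $j\in J$, with $|W_j'|\ge V^{-c_0}|W_j|$, whose union is consistent.
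\end{lem}

\subsection{Constructing the Class}

Take $s$ and $c_0$ from Lemma~\ref{lem:ramsey} with $h=r+1$. Put $c=c_0+3k$ and $\delta=1/(4k)$, and choose an integer $g\ge1$ with $\delta^{1/g}\ge1-1/(2s)$. All of these are constants.

\paragraph{The game in $s$ stages.} A \emph{position} is a sequence $\pi=(a_1,b_1,\dots,a_i,b_i)$ with $0\le i\le r$. It is \emph{complete} if $i=r$. We write $\pi\preceq\pi'$ if $\pi$ is a prefix of $\pi'$. A \emph{challenge} is either empty or a pair $(\pi,a)$, with $\pi$ incomplete and $a\in\{0,1\}^\ell$.

Challenges $q_1,\dots,q_j$ define a partial strategy $\sigma_j$ for $\forall$. We set $\sigma_j(\pi)=a$ if the first of these challenges that mentions $\pi$ is $(\pi,a)$. Thus $\sigma_{j+1}$ extends $\sigma_j$. A position $\pi$ \emph{answers} $\sigma_j$ if:
\begin{itemize}
\item every move of $\forall$ in $\pi$ is the value of $\sigma_j$ at the preceding position;
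\item $\sigma_j(\pi)$ is undefined; and
\item $C(\pi)=1$ if $\pi$ is complete.
\end{itemize}
The sequence $(q_1,\pi_1,\dots,q_j,\pi_j)$ is \emph{legal} if $\pi_1\preceq\dots\preceq\pi_j$ and $\pi_j$ answers $\sigma_j$.

\paragraph{Local checks.} Represent challenges and positions by strings of a common polynomial length $p$, reading malformed strings as the empty challenge or position. Introduce words $u_1,w_1,\dots,u_s,w_s$, each consisting of $n$ Boolean variables, where $n$ is the length of the code. Let $D_j$ be a circuit on $u_1,w_1,\dots,u_j,w_j$ that accepts exactly when $w_1,\dots,w_j$ are codewords and
\[
(\Dec(u_1),\Dec(w_1),\dots,\Dec(u_j),\Dec(w_j))
\]
is legal. The $u_i$ need not be codewords.

Convert $D_j$ into a list of constraints $\Psi_j$, with $\eta=\beta/(6s)$ and separate auxiliary variables for each $j$. Let $V$ be the total number of variables. Take expander walks on $\Omega=[n]\times\Psi_1\times\dots\times\Psi_s$, with $\gamma=\beta/3$ and the constant $c$ above. Call the entries of the resulting list \emph{probes}, and let $R$ be their number. Each probe \emph{names} up to $m$ coordinates in $[n]$ and up to $m$ constraints of each $\Psi_j$. A set of probes avoids whatever it does not name, so:
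\begin{quote}
$(*)$ Any set of at least $V^{-c}R$ probes names all but at most $\beta n/3$ coordinates, and more than half of each $\Psi_j$.
\end{quote}

A \emph{$j$-view} of a probe is a partial assignment that satisfies the constraints of $\Psi_j$ named by the probe. Its domain consists of the variables of those constraints together with the named coordinates of $u_1,w_1,\dots,u_j,w_j$. Let $Q=2^{O(m)}$ bound the number of $j$-views of any probe, for all $j$.

\paragraph{The columns.} Each column will carry a set of \emph{facts}. The set $\Phi$ of facts consists of the $2sn$ literals on the variables of $u_1,\dots,u_s$, and symbols $\mathsf{start}_1,\dots,\mathsf{start}_s$. For $j=1,\dots,s$, let $T_j$ be the least multiple of $4kR^g$ with
\begin{equation}\label{eq:growth}
T_j\ \ge\ 4k\Big(3+|\Phi|+3Q\sum_{i<j}T_i\Big).
\end{equation}
There are four kinds of columns. Tokens are single elements, and the other three kinds are blocks.

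\begin{description}
\item[Tokens.] Stage $j$ has $T_j$ token slots. Each is labeled by a $g$-tuple of probes, and all $g$-tuples occur equally often. A slot has one token for each assignment to the coordinates of $u_1,\dots,u_j$ named by its probes. The token carries the literals of this assignment, and $\mathsf{start}_j$.

\item[Cards.] Stage $j$ has $2T_j$ card slots. Each is labeled by a probe, and all probes occur equally often. A slot has one card for each $j$-view of its probe. The card carries only the literals that the view gives to the named coordinates of $u_1,\dots,u_j$. Two cards conflict if their views do.

\item[Spares.] Stage $j$ has $\delta T_j$ spares, each carrying $\mathsf{start}_j$. There is also one initial spare, which carries no facts.

\item[Exits.] Each variable of $u_1,\dots,u_s$ has an exit, which carries both of its literals.
\end{description}

\paragraph{The languages.} For each of the following sets of columns, $\calL$ has the language that omits exactly that set:
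\begin{enumerate}
\item[(L1)] all columns carrying a given fact;
\item[(L2)] any set of at most $k$ tokens;
\item[(L3)] any one spare or card;
\item[(L4)] any $k$ pairwise conflicting cards.
\end{enumerate}
Every language contains the initial spare or an exit, and so is infinite. Since $k,s,g$ are constants and $m=O(\log V)$, the table can be written down in polynomial time.

During play, a fact is \emph{asserted} once a token carrying it has been revealed. A block is \emph{unlocked} if all its facts are asserted, and \emph{locked} otherwise.

\subsection{Generating with One Mistake}

\begin{lem}\label{lem:true}
If the instance is true, then $M(\calL)\le1$.
\end{lem}

\begin{proof}
If both literals of a variable are asserted, its exit is safe, because the two languages omitting it are ruled out. By Remark~\ref{rem:safe}, we need only describe the generator while all examples are tokens and no opposite literals are asserted. During this time at most one token per slot is revealed.

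Fix a winning strategy for $\exists$. Given challenges $q_1,\dots,q_j$, let $\pi_j$ be the position reached by playing this strategy against $\sigma_j$ until $\sigma_j$ is undefined. Then $(q_1,\pi_1,\dots,q_j,\pi_j)$ is always legal.

Say that stage $j$ becomes \emph{ripe} when $\delta T_j$ of its tokens have been revealed. Stages may ripen in any order. Let $Z_j$ be the set of probes in the labels of those tokens. A $\delta$ fraction of the slots have labels in $Z_j^g$, so $(|Z_j|/R)^g\ge\delta$. Hence $|Z_j|\ge(1-1/(2s))R$.

The generator maintains a partial assignment, which it never revises. When stage $j$ ripens, it extends the assignment in two steps.
\begin{enumerate}
\item It goes through the $i\le j$ for which $u_i$ is not yet set, in increasing order. It sets $u_i$ to any word agreeing with the asserted literals, puts $q_i=\Dec(u_i)$, and sets $w_i=\Enc(\pi_i)$.
\item The circuit $D_j$ now accepts, and the generator sets the auxiliary variables of $\Psi_j$ so that all of $\Psi_j$ is satisfied.
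\end{enumerate}
The assignment now selects one card in every card slot of stage $j$.

At least $T_j$ of these cards are unlocked. To see this, let $Z$ be the intersection of the sets $Z_{j'}$ over the currently ripe stages, so that $|Z|\ge R/2$. Take a probe in $Z$ and an index $i\le j$. The word $u_i$ was set when some stage $j'\ge i$ ripened. The probe lies in $Z_{j'}$, so at that moment a literal had been asserted at every coordinate of $u_i$ that it names. The word $u_i$ was set to agree with those literals. So the selected card is unlocked in every slot labeled by a probe in $Z$.

Call a block \emph{usable} if it is an unlocked spare or an unlocked selected card. If $t_j\ge1$ tokens of stage $j$ have been revealed, then stage $j$ has at least $t_j$ usable blocks. Its spares suffice if $t_j<\delta T_j$, and its cards suffice otherwise, since $t_j\le T_j$. Counting the initial spare, there are at least $t$ usable blocks in round $t$. The generator guesses from a usable block that it has not used before.

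If the target has type (L1), its fact is never asserted, so it contains every unlocked block. A target of type (L2) contains every block. A target of type (L3) causes at most one mistake, since no block is used twice. So does a target of type (L4), since no two selected cards conflict.
\end{proof}

\subsection{Forcing $k$ Mistakes}

\begin{lem}\label{lem:false}
If the instance is false, then $M(\calL)\ge k$.
\end{lem}

\begin{proof}
Suppose a deterministic generator always makes fewer than $k$ mistakes. Our adversary reveals only tokens, and never a token that has been guessed in the current round or earlier. By Remark~\ref{rem:safe}, over the whole play:
\begin{enumerate}
\item[(i)] fewer than $k|\Phi|$ guesses come from locked blocks, because by (L1) each fact is carried by fewer than $k$ guesses made before it is asserted;
\item[(ii)] fewer than $k$ guesses are tokens, by (L2);
\item[(iii)] fewer than $k$ guesses come from any one spare or card, by (L3);
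\item[(iv)] the guessed cards form a $k$-free family, by (L4).
\end{enumerate}

Fix a winning strategy $\sigma^*$ for $\forall$, and let $q_1$ be the empty challenge. We will choose the later challenges so that every $\sigma_j$ agrees with $\sigma^*$ where it is defined. In stage $j=1,\dots,s$, the adversary goes through the $T_j$ tokens of stage $j$ that agree with $u_i=\Enc(q_i)$ for all $i\le j$. It reveals each one unless it has been guessed. By (ii), the stage lasts at least $T_j-k$ rounds.

\paragraph{The generator must use many cards.} During stage $j$ all exits, and all spares and cards of later stages, are locked. By (iii), the spares of stage $j$ account for at most $k\delta T_j=T_j/4$ guesses. Tokens, locked blocks, the initial spare, and blocks of earlier stages account for at most
\[
k+k|\Phi|+k+3kQ\sum_{i<j}T_i\ \le\ T_j/4-k
\]
guesses, by~\eqref{eq:growth}. So at least $T_j/2$ guesses come from unlocked cards of stage $j$. By (iii), (iv) and Lemma~\ref{lem:partition}, these cards include a consistent family $W_j$ with
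\[
|W_j|\ \ge\ \frac{T_j}{2k(V+1)^{k-2}} .
\]
Call a subfamily of $W_j$ \emph{large} if it has at least $V^{-c_0}|W_j|$ members. A consistent family has at most one card per slot, and each probe labels $2T_j/R$ slots. Since $4k(V+1)^{k-2}\le V^{3k}$, a large subfamily involves at least $V^{-c}R$ probes. So $(*)$ applies to it.

\paragraph{The cards encode a position.} Let $\alpha$ be any total assignment that extends a large subfamily of $W_j$. We claim that
\begin{equation}\label{eq:decode}
\begin{gathered}
\text{$\alpha(w_1),\dots,\alpha(w_j)$ are each within distance $\beta n/3$ of a codeword, and}\\
\text{$\big(q_1,\Dec(\alpha(w_1)),\dots,q_j,\Dec(\alpha(w_j))\big)$ is legal.}
\end{gathered}
\end{equation}
By $(*)$, $\alpha$ satisfies more than half of $\Psi_j$. So its input part is within distance $\eta\cdot2jn\le\beta n/3$ of an input $(u'_1,w'_1,\dots,u'_j,w'_j)$ accepted by $D_j$. Each $w_i'$ is a codeword, so $\Dec(\alpha(w_i))=\Dec(w'_i)$. The cards are unlocked, so $\alpha(u_i)$ agrees with $\Enc(q_i)$ on every named coordinate. By $(*)$ again, $u_i'$ is within distance $2\beta n/3$ of $\Enc(q_i)$, and so $\Dec(u'_i)=q_i$. This proves~\eqref{eq:decode}.

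At the end of stage $j$, the adversary takes a total assignment $\alpha_j$ extending $W_j$ and sets $\pi_j=\Dec(\alpha_j(w_j))$. By~\eqref{eq:decode}, $\pi_j$ answers $\sigma_j$. It is therefore incomplete, because a complete position that follows $\sigma^*$ has $C=0$. The adversary sets $q_{j+1}=(\pi_j,\sigma^*(\pi_j))$.

For $j<j'$, the strategy $\sigma_{j'}$ is defined at $\pi_j$ and undefined at $\pi_{j'}$. Hence $\pi_1,\dots,\pi_s$ are distinct.

\paragraph{Too many positions lie on one line of play.} By (iv) and Lemma~\ref{lem:ramsey}, there are a set $J$ of $r+1$ stages and a total assignment $\alpha$ that extends a large subfamily of $W_j$ for every $j\in J$.

Let $j\in J$. Both $\alpha$ and $\alpha_j$ extend this subfamily, so by $(*)$ the words $\alpha(w_j)$ and $\alpha_j(w_j)$ differ in at most $\beta n/3$ places. The second word is within distance $\beta n/3$ of a codeword. Hence $\Dec(\alpha(w_j))=\pi_j$.

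Now apply~\eqref{eq:decode} to $\alpha$ and the last stage in $J$. It shows that the positions $\pi_j$ for $j\in J$ form a chain under $\preceq$. But a chain contains at most $r$ distinct incomplete positions. This is a contradiction.
\end{proof}

Lemmas~\ref{lem:true} and~\ref{lem:false} prove Theorem~\ref{thm:ph}.

\section{One Mistake versus $\log_2|\calL|$ Mistakes}\label{sec:np}

Every finite class has $M(\calL)\le\log_2|\calL|$~\cite{KPR}. This bound ignores the structure of the class. We now show that, unless $\mathrm{P}=\mathrm{NP}$, no upper bound computable in polynomial time improves on it by a constant factor on all large one-mistake classes.

\begin{thm}\label{thm:np}
For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish tables with $M(\calL)\le1$ from tables with
\[
M(\calL)\ge(1-\varepsilon)\log_2|\calL|\qquad\text{and}\qquad\Mr(\calL)\ge(1-\varepsilon)\ln|\calL| .
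\]
In the reduction, $|\calL|$ tends to infinity with the input size.
\end{thm}

As in Corollary~\ref{cor:ph}, it follows that no parameter whose threshold problems are in P tracks $\Mr$ on finite classes, unless $\mathrm{P}=\mathrm{NP}$.

The idea is to hide a copy of Example~\ref{ex:count} behind a large independent set. We use the following lower bound, proved in Appendix~\ref{app:count}. Its two arguments are variants of the random-order adversary and the number game of~\cite{JKO}.

\begin{lem}\label{lem:count}
Let $A\subseteq\calX$ have size $a$, and let $1\le b\le a$. Suppose a finite class $\calL$ contains languages $L_{x,i}$, for $x\in A$ and $i\in[b]$, with $A\setminus L_{x,i}=\{x\}$. Suppose also that for every $y\notin A$ there is an $i$ such that $y\notin L_{x,i}$ for all $x$. Then $\Mr(\calL)\ge\ln(a/b)$, and $M=M(\calL)$ satisfies $2^M(bM+2)\ge a$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
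Fix an integer $g$ with $(g-3)/(g+2)>1-\varepsilon$. It is NP-hard to distinguish $n$-vertex graphs with independence number at most $n^{1/g}$ from those with independence number at least $n^{1-1/g}$~\cite{Hastad,Zuckerman}. We may assume that $n$ is large.

The universe has a single element (a token) for each $g$-tuple of vertices, a block (an exit) for each edge, and $n+1$ further blocks (spares). There is a language for every choice of a token $x$, a vertex $v$ and a spare $B$. It omits $x$, $B$, all tokens containing $v$, and the exits of all edges at $v$. Thus $n+1\le|\calL|\le n^{g+1}(n+1)$.

\paragraph{Small independence number.} The generator tries a new spare in each of the first $n+1$ rounds, and makes at most one mistake in doing so. We claim that some block is then safe. This is clear unless all $n+1$ examples are tokens. An independent set supports at most $n$ tokens, so in that case the revealed tokens mention both ends of some edge. The exit of that edge is safe.

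\paragraph{Large independence number.} Let $I$ be an independent set of size $\lceil n^{1-1/g}\rceil<n$, and let $A=I^g$, so that $a\ge n^{g-1}$. Let $i$ range over the pairs $(v,B)$ with $v\notin I$, so that $b\le(n-1)(n+1)\le n^2$. Every token outside $A$ and every edge contains a vertex outside $I$. So Lemma~\ref{lem:count} applies. Together with $M(\calL)\le\log_2|\calL|$, it gives
\[
\Mr(\calL)\ge(g-3)\ln n,\qquad M(\calL)\ge(g-3)\log_2n-O(\log\log n).
\]
Since $|\calL|\le2n^{g+2}$, the theorem follows from the choice of $g$.
\end{proof}

\section{Finite Subclasses Suffice for Littlestone Classes}\label{sec:compact}

We end with a positive result. Let $\Mf(\calL)$ be the supremum of $M(\calF)$ over the finite subclasses $\calF\subseteq\calL$. On a finite class, no mistakes are needed once the number of examples exceeds the size of every finite intersection of its languages. So $M(\calF)=\sup_T\mathrm{MF}_T(\calF)$. Hence $\Mf$ is Borel, and $\Mf(\calL)\le\sup_T\mathrm{MF}_T(\calL)$.

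\begin{thm}\label{thm:compact}
Every nonempty class satisfies $\Mf(\calL)\le M(\calL)\le\Mf(\calL)+\Ldim(\calL)$.
\end{thm}

The additive term is tight. The complements of the sets of size at most $d$ form a class with $\Ldim=d$ and $\Mf=0$. It has $M\ge d$, since the adversary can avoid the first $d$ guesses.

By compactness, good generators for the finite subclasses have a limit. The guesses of this limit are only limits of elements, and they must be replaced by actual elements. The next lemma lets us charge each resulting error to a drop in rank. It adapts standard ideas from stability theory, namely the Cantor--Bendixson rank and the absence of the order property~\cite{Shelah}.

\begin{lem}\label{lem:rank}
Let $\Ldim(\calL)=d<\infty$. There is a monotone map $\rho$ from the nonempty subclasses of $\calL$ to $\{0,\dots,d\}$ with the following property. Every nonempty $\calV\subseteq\calL$ has a finite subclass $\calF$ such that, for each $y\in\bigcap\calF$, the class $\{L\in\calV:y\notin L\}$ is empty or has rank less than $\rho(\calV)$.
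\end{lem}

\begin{proof}
Let $\calV^{(0)}$ be the closure of $\calV$ in $\{0,1\}^{\calX}$, and let $\calV^{(j+1)}$ be the set of non-isolated points of $\calV^{(j)}$. Taking the closure does not change the Littlestone dimension. If $\calV^{(j+1)}$ is nonempty and shatters a tree, then every root-to-leaf path is realized by two distinct members of $\calV^{(j)}$. So $\calV^{(j)}$ shatters a tree that is one level deeper. Hence $\calV^{(d+1)}=\emptyset$.

Let $\rho(\calV)$ be the largest $j$ with $\calV^{(j)}\ne\emptyset$. This is monotone in $\calV$. The set $\calV^{(\rho(\calV))}$ is compact and discrete, so it is finite.

We claim that every $P\in\calV^{(0)}$ contains the intersection of finitely many members of $\calV$. Suppose not, and start with any $L_1\in\calV$. Repeatedly choose $y_j\in(L_1\cap\dots\cap L_j)\setminus P$, and then $L_{j+1}\in\calV$ agreeing with $P$ on $y_1,\dots,y_j$. Then $y_j\in L_i$ exactly when $i\le j$. Binary search on these thresholds gives shattered trees of every depth, which is a contradiction.

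Apply the claim to each member of $\calV^{(\rho(\calV))}$, and let $\calF$ collect the languages obtained. Let $y\in\bigcap\calF$ and $\calV_y=\{L\in\calV:y\notin L\}$. A member of $\calV_y^{(\rho(\calV))}$ would omit $y$ and would lie in $\calV^{(\rho(\calV))}$, all of whose members contain $y$. So there is no such member.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
The first inequality is immediate. Assume that $k=\Mf(\calL)$ and $d=\Ldim(\calL)$ are finite. We first find a subclass $\calA_h\subseteq\calL$ for every finite sequence $h$ of distinct elements, such that:
\begin{enumerate}
\item[(a)] any finitely many members of $\calA_h$ share an element outside $h$;
\item[(b)] for each $L\in\calL$ and each stream for $L$, at most $k$ prefixes $h$ have $L\notin\calA_h$.
\end{enumerate}
Both conditions are conjunctions of constraints, each involving finitely many of the bits $\mathbf{1}[L\in\calA_h]$. If $\calG$ is an optimal generator for a finite subclass $\calF$, then $\calA_h=\{L\in\calL:\calG(h)\in L\}$ satisfies (a), and satisfies (b) for all $L\in\calF$. By compactness, all the constraints can be satisfied at once.

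We now define the generator. Call round $t$ \emph{bad} for $L$ if $L\in\calA_{x_{1:t-1}}$ and $\hat x_t\notin L$. In round $t$, with history $h$, split $\calL$ into finitely many groups according to the set of bad rounds so far. For each group $\calV$ that meets $\calA_h$, apply Lemma~\ref{lem:rank} to $\calV\cap\calA_h$. This gives finitely many members of $\calA_h$ in total. By (a) they share an unseen element, and the generator guesses it.

The group of a language $L$ only shrinks over time. After a bad round, its group $\calV$ is replaced by $\{L'\in\calV\cap\calA_h:\hat x_t\notin L'\}$, which has smaller rank. So $L$ has at most $d$ bad rounds. If $L$ is the target, then by (b) there are at most $k$ other mistakes.
\end{proof}

\section{Open Directions}

Three questions remain. (1) Is the gap problem of Theorem~\ref{thm:ph} PSPACE-hard? Our stages grow by a polynomial factor each time, so the construction handles only a constant number of alternations. (2) For randomized generators on finite classes we have shown only NP-hardness. Do lower bounds on $\Mr$ have short certificates, up to a constant factor? (3) The hard classes of Theorem~\ref{thm:borel} have infinite VC dimension, while Theorem~\ref{thm:compact} needs finite Littlestone dimension. Does a Borel parameter track $\Mr$ on classes of bounded VC dimension?

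\appendix

\section{Proofs from Section~\ref{sec:finite}}\label{app:ramsey}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
We use induction on $k$, the case $k=2$ being trivial. Consider a variable that receives both values in the family. The members that set it to $1$ all conflict with one member that sets it to $0$, so they form a $(k-1)$-free family. The members that set no such variable to $1$ form a consistent family. Hence $V(V+1)^{k-3}+1\le(V+1)^{k-2}$ consistent families suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
We use induction on $k+h$. The cases $k=2$ and $h=1$ are trivial, with $s(2,h)=h$ and $s(k,1)=1$. Otherwise let $s=s(k-1,h)+s(k,h-1)$. For $y\in W_1$, let $E(y)$ be the set of $j>1$ such that $y$ conflicts with at least a $1/(2V)$ fraction of $W_j$.

Suppose some $y$ has $|E(y)|\ge s(k-1,h)$. For each $j\in E(y)$, keep only the members of $W_j$ that conflict with $y$. The union of these families is $(k-1)$-free, and the induction hypothesis for $(k-1,h)$ applies.

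Otherwise, choose $W_1'\subseteq W_1$ of relative size at least $2^{-s}$ on which $E(y)$ is a fixed set $E$. At least $s(k,h-1)$ indices $j>1$ lie outside $E$. For each of them, delete from $W_j$ the members that conflict with some member of $W_1'$. Since $W'_1$ is consistent, its members use at most $V$ literals in all. Since $j\notin E$, each of these literals is contradicted by less than a $1/(2V)$ fraction of $W_j$. So at least half of $W_j$ survives. Apply the induction hypothesis for $(k,h-1)$ to the survivors, and add the index $1$ with the family $W'_1$.

Each step retains at least a $1/(2V)$, $2^{-s}$ or $1/2$ fraction of a family. Since $V\ge2$ and $s\ge2$, each of these is at least $V^{-s}$. So $c_0$ depends only on $k$ and $h$.
\end{proof}

\section{Proofs from Section~\ref{sec:np}}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For the randomized bound, choose the target $L_{x,i}$ with $(x,i)$ uniform, and begin the stream with $A\setminus\{x\}$ in uniformly random order. Condition on the history at the moment when $j$ elements of $A$ are unrevealed. Then $x$ is uniform among these elements, and $i$ is uniform in $[b]$. So every guess is a mistake with probability at least $\min\{1/j,1/b\}$. The expected number of mistakes is at least $\sum_{j=b}^a1/j\ge\ln(a/b)$.

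For the deterministic bound, fix a generator with mistake bound $M$. Give each unrevealed element of $A$ the weight $2^e$, where $e$ is the number of times it has been guessed. For $a-1$ rounds, the adversary waits for the guess and then reveals an element of least weight. By Remark~\ref{rem:safe}, no weight exceeds $2^M$. So the total weight starts at $a$ and ends at most $2^M$. We bound the amount by which it can fall.

At most $bM$ guesses lie outside $A$. Indeed, if $x$ is the last unrevealed element, each such guess is a mistake for one of the $b$ languages $L_{x,i}$. Each of these rounds lowers the total by at most $2^M$.

Now consider a guess in $A$ of weight $z\le 2^{M-1}$, which first raises the total by $z$. If another unrevealed element has weight at most $z$, the round does not lower the total. Otherwise the round lowers it by at most $z$, and from then on all weights are at least $2z$. This can happen only once for each $z$, so these rounds lose less than $2^M$ in all.

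Hence $a\le2^M+bM2^M+2^M$, as claimed.
\end{proof}

\end{document}
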